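\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Prior-Free Neyman-Pearson Causal Discovery with Small Separating Sets: Exact Error Exponents and Wyner's Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neyman-Pearson causal discovery minimizes the rate of missed edges subject to a tolerance on the rate of false edges. We determine the best possible error exponents when the tolerance must hold for every prior on linear Gaussian models, with arbitrary noise variances, in which nonadjacent vertices can be separated by at most $k$ others. There are $d$ vertices and $n$ samples. We assume that $k\log d=O(n)$, and that $k$ and the condition number of the true covariance are $d^{o(1)}$. Each edge has a margin
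\[
\mu=\min_{|S|\le k}\Big\{\arctanh|\rho_S|-(k-|S|)\frac{\log d}{n}\Big\},
\]
where $\rho_S$ is the partial correlation of its endpoints given $S$. If the limiting margin is positive, the optimal exponents $\gamma^+,\gamma^-$ of the two errors satisfy $\arccosh e^{\gamma^+}+\arccosh e^{\gamma^-}=\mu$. If it is negative, no admissible detector does asymptotically better than guessing. One classical detector attains these limits on every edge of every such network. The quantity $\arctanh|\rho|$ is Wyner's common information, and at a fixed tolerance a lone edge has a sharp threshold at $k\log d/\arctanh|\rho|$ samples. For fixed $k$, we prove a corresponding optimality theorem for positive, weakly dependent networks on a finite alphabet.
\end{abstract}

\section{Introduction}

Reporting a causal link that does not exist and missing one that does are errors with different costs. Shaska and Mitra \cite{SM} therefore proposed to minimize the false negative rate of a detector while holding its false positive rate below a tolerance $\epsilon$. For a known prior on the graph, they found the optimal detector and bounded its performance by R\'enyi divergences. That detector is hard to compute, and its guarantee depends on the prior. For Gaussian models with a known common noise variance they also gave a second detector, $\epsilon$-CUT, which meets the tolerance for every prior and sample size. No bound on its false negatives was given.

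This leaves a basic question. If false positives must be controlled whatever the prior, how small can the false negative rate be, and which detector attains it? We answer this for large Gaussian networks with small separating sets and subpolynomial condition number. We do not assume equal noise variances or faithfulness, and the true graph need not be random.

The answer has a simple form. A detector that must control false positives can declare an edge only after ruling out that a few other variables explain the dependence. Among $d$ variables, some resemble a confounder by accident. We show that each accidental variable lowers Fisher's transform $\arctanh|\rho|$ of the partial correlation by $(\log d)/n$, to first order, and that no detector can avoid this loss.

Testing every candidate separating set goes back to the SGS and PC algorithms \cite{SGS}. It is an intersection-union test \cite{Berger}, and related tests underlie the error control in \cite{LiWang,Strobl}; see \cite{Jahn} for recent false discovery guarantees under weak forms of faithfulness. The usual analysis \cite{KB} bounds all sample partial correlations at once and needs on the order of $k\log d/\rho^2$ samples. For equal-variance models, \cite{GTA,DKY} bound the worst-case sample size for recovering the whole graph. For known priors, \cite{KH,SM} give converse bounds on edge error rates, and \cite{Lungu} expresses the optimal detector through the posterior. These works do not determine the optimal prior-free trade-off.

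The closest statistical results are \cite{RSZZ,CG}. They show that inference on one coefficient of a sparse precision matrix or regression has minimax rate $n^{-1/2}+k\log d/n$, and their lower bounds hide a few weak confounders at random positions. The order $k\log d/|\rho|$ and the idea of hiding confounders are thus due to them. Their results concern the worst case and hold up to constants. Ours identify the limit for each individual edge, give both error exponents, and show that a single detector is optimal throughout. Accidental correlations are also studied in \cite{FSZ}. For a fixed number of discrete variables, optimal exponents follow from Hoeffding's theory \cite{Hoeffding}. In our regime the number of candidate sets can be exponential in $n$, and this changes the exponents.

Our contributions are the following.
\begin{enumerate}
\item For Gaussian networks in the regime \eqref{regime} below, we find the exact trade-off between the two error exponents of every edge, with a strong converse (Theorem \ref{main}).
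\item We show that exhaustive partial correlation testing attains this trade-off. It therefore solves the prior-free problem asymptotically for all priors on such networks at once, apart from edges at the threshold (Corollary \ref{rates}).
\item For edges of fixed strength $\lambda$ and a fixed tolerance, we obtain the sharp worst-case sample size $k\log d/\arctanh\lambda$. It remains sharp if each pair's false positive probability is controlled only on graphs of in-degree at most $k$ (Corollary \ref{threshold}).
\item For fixed $k$ and positive, weakly dependent networks on a finite alphabet, we show that conditional mutual information testing is optimal up to subexponential factors (Theorem \ref{discrete}).
\end{enumerate}

Section \ref{sec:form} formulates the problem and Section \ref{sec:limits} states the Gaussian results. Section \ref{sec:why} explains them and Section \ref{sec:disc} treats finite alphabets. Section \ref{sec:num} evaluates the threshold and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

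\section{Problem Formulation}\label{sec:form}

Let $\mathcal G$ be a directed acyclic graph (DAG) on a set $\mathcal V$ of $d$ vertices, with weighted adjacency matrix $\boldsymbol A$. We observe $n$ independent copies of the solution of
\[
X=\boldsymbol AX+Z,
\]
where the entries of $Z$ are independent centered Gaussians with unknown positive variances. We write $P$ for the law of $X$, $P^n$ for the law of the sample, and $X_S$ for the variables in a set $S$. All Gaussian laws below are centered and nonsingular. Logarithms are natural.

Let $\chi_{i,j}=1$ if $i$ and $j$ are adjacent, and $\chi_{i,j}=0$ otherwise. A detector is a possibly randomized estimate $\hat\chi$ of $\chi$. For $k\ge1$, let $\mathcal M_k$ be the class of models in which every nonadjacent pair is d-separated by some set of at most $k$ vertices. This class contains all models of in-degree at most $k$.

\subsection{Error Metrics}

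For a prior on models, the error rates of \cite{KH,SM} are
\[
\epsilon^+=\frac{\E\,\#\{i<j:\hat\chi_{i,j}=1,\ \chi_{i,j}=0\}}{\E\,\#\{i<j:\chi_{i,j}=0\}},\qquad
\epsilon^-=\frac{\E\,\#\{i<j:\hat\chi_{i,j}=0,\ \chi_{i,j}=1\}}{\E\,\#\{i<j:\chi_{i,j}=1\}}.
\]
We call a detector \emph{prior-free at level $\epsilon$} if $\epsilon^+\le\epsilon$ for every prior on $\mathcal M_k$. These are the admissible detectors, and our goal is to minimize $\epsilon^-$ among them.

Once a pair $(i,j)$ is fixed, $S$ always denotes a subset of $\mathcal V\setminus\{i,j\}$ with $|S|\le k$. A law is \emph{null} for the pair if $X_i$ and $X_j$ are independent given some $X_S$.

\begin{proposition}\label{equiv}
A detector is prior-free at level $\epsilon$ if and only if $\PP(\hat\chi_{i,j}=1)\le\epsilon$ for every pair and every Gaussian law that is null for that pair.
\end{proposition}
\begin{proof} See Appendix \ref{app:equiv}. \end{proof}

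\subsection{Definitions}

\begin{definition}
Let $\rho_S$ be the partial correlation of $X_i$ and $X_j$ given $X_S$. Put $z_S=\arctanh|\rho_S|$ and $R=(\log d)/n$. The \emph{margin} of the pair is
\begin{equation}\label{margin}
\mu=\min_{|S|\le k}\{z_S-(k-|S|)R\}.
\end{equation}
\end{definition}

Let $\beta^*$ be the infimum of $P^n(\hat\chi_{i,j}=0)$ over all detectors that are prior-free at level $\epsilon$. The detector in this infimum may be tailored to $P$ and to the pair.

Write $\psi(x)=\log\cosh x$ and $x^+=\max\{x,0\}$. Let $M$ bound the condition number of the covariance of $X$, after some rescaling of the individual variables. The quantities $n$, $k$, $M$, $P$ and $\epsilon\le1/2$ may all depend on $d$. We work in the regime
\begin{equation}\label{regime}
d\to\infty,\qquad \log(kM)=o(\log d),\qquad k\log d=O(n),\qquad \tfrac1n\log\tfrac1\epsilon\to\gamma<\infty .
\end{equation}
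Define $t\ge0$ by $\psi(t)=\gamma$. A fixed tolerance corresponds to $t=0$. The bound $M$ applies only to the true law, and plays no part in the false positive constraint.

\section{Fundamental Limits and Optimal Detector}\label{sec:limits}

The optimal detector is the skeleton step of SGS \cite{SGS}, restricted to sets of size at most $k$. It uses one explicit threshold and no correction for the number of sets.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $\epsilon$, $k$ and $n\ge k+2$ samples.
\begin{enumerate}
\item Define $\tau\ge0$ by $\cosh\tau=\epsilon^{-1/(n-k-1)}$.
\item For each pair $(i,j)$ and each $S$, regress $X_i$ and $X_j$ on $X_S$ by least squares. Let $\hat B_S$ be the $2\times2$ Gram matrix of the residuals, let $\hat\rho_S$ be its correlation, and put $\hat z_S=\arctanh|\hat\rho_S|$.
\item Set $\hat\chi_{i,j}=1$ if and only if $\hat z_S>\tau$ for every $S$.
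\end{enumerate}
\medskip

Let $\beta$ be the probability that Algorithm 1 sets $\hat\chi_{i,j}=0$.

\begin{theorem}\label{main}
Algorithm 1 is prior-free at level $\epsilon$ for every $n\ge k+2$. Assume \eqref{regime} and $\mu\to\mu_\infty\in\mathbb R$. Then
\[
\lim-\frac1n\log\beta^*=\lim-\frac1n\log\beta=\psi\big((\mu_\infty-t)^+\big).
\]
If $\mu_\infty<t$, then moreover $\beta^*\ge1-\epsilon-o(1)$.
\end{theorem}

For $\mu_\infty>0$, the boundary of the set of achievable exponent pairs is therefore
\[
\arccosh e^{\gamma^+}+\arccosh e^{\gamma^-}=\mu_\infty .
\]
The theorem is deduced in Appendix \ref{app:main} from the next two results. Their error terms are uniform over all laws with the given $M$.

\begin{proposition}\label{ach}
Assume \eqref{regime} and fix $a>0$. If $\mu\ge t+a$, then $\beta\le e^{-n\psi(a)+o(n)}$.
\end{proposition}
\begin{proof} See Appendix \ref{app:ach}. \end{proof}

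\begin{proposition}\label{conv}
Assume \eqref{regime} and fix $a>0$. If $\mu\le t-a$, then $\beta^*\ge1-\epsilon-o(1)$.
\end{proposition}
\begin{proof} See Appendix \ref{app:conv}. \end{proof}

Averaging these bounds over edges gives the false negative rate.

\begin{corollary}\label{rates}
Assume \eqref{regime}, and take any prior on models that satisfy the bound $M$. Let $F(x)$ be the expected number of edges with margin at most $x$, divided by the expected number of edges. For every fixed $a>0$, Algorithm 1 has
\[
\epsilon^-\le F(t+a)+o(1),
\]
while every prior-free detector has $\epsilon^-\ge(1-\epsilon)F(t-a)-o(1)$.
\end{corollary}

The class $\mathcal M_k$ contains dense graphs, so one may ask whether the converse depends on them. Call a detector \emph{valid for in-degree $k$} if it declares each nonadjacent pair with probability at most $\epsilon$ in every model of in-degree at most $k$. This is a weaker requirement than being prior-free. Below, each vertex counts as its own ancestor.

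\begin{proposition}\label{indeg}
Suppose that $\mathcal G$ has in-degree at most $k$ and has $d^{1-o(1)}$ vertices without parents. Suppose that the minimum in \eqref{margin} is attained, up to $o(1)$, at a set $S$ such that $S\cup\{i,j\}$ either contains all its ancestors or has $o(k)$ ancestors. Then Theorem \ref{main} also holds with $\beta^*$ defined over all detectors that are valid for in-degree $k$.
\end{proposition}

\begin{corollary}\label{threshold}
Fix $\lambda,\delta\in(0,1)$ and $\epsilon\le1/2$, and let $kM=d^{o(1)}$. Put
\[
n^*=\frac{k\log d}{\arctanh\lambda}.
\]
\begin{enumerate}
\item If $n\ge(1+\delta)n^*$, Algorithm 1 finds any given edge with $\min_S|\rho_S|\ge\lambda$ with probability $1-o(1)$.
\item If $n\le(1-\delta)n^*$ and the network has a single edge, of correlation $\lambda$, then every detector that is valid for in-degree $k$ finds it with probability at most $\epsilon+o(1)$.
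\end{enumerate}
\end{corollary}

Both are proved in Appendix \ref{app:indeg}. We add three notes.
\begin{enumerate}
\item Wyner's common information of two variables is the least $I(W;X_i,X_j)$ over all $W$ that make them conditionally independent \cite{Wyner}. For a Gaussian pair it equals $z=\arctanh|\rho|$ \cite{XLC}. If only $I(X_i;X_j|W)\le\gamma$ is required, it equals $(z-t)^+$ \cite{SG}. So $\mu>t$ says that, given any $X_S$, this relaxed common information exceeds $(k-|S|)R$.
\item Replacing $\tau$ by the exact critical value of each partial correlation test keeps the level and cannot reduce the power. The textbook test is therefore optimal too.
\item Algorithm 1 and Proposition \ref{ach} apply to the equal-variance models of \cite{SM}. The converse does not apply to detectors, such as $\epsilon$-CUT, whose guarantee requires equal variances.
\end{enumerate}

\section{Accidental Confounders}\label{sec:why}

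An example gives the intuition. Let $i\to j$ be the only edge, with correlation $\rho>0$, and standardize the variables. Suppose a third variable had correlation $c$ with $X_i+X_j$ and none with $X_i-X_j$. Conditioning on it would lower $z$ by
\[
h=-\tfrac12\log(1-c^2).
\]
The same number $h$ is its mutual information with the pair. An unrelated variable imitates it on $n$ samples with probability about $e^{-nh}$, so one of the $d$ variables does so when $h<R$. Repeating this $k$ times lowers $z$ by $kR$.

The proof of Proposition \ref{ach} shows that accidents can do no more. Each conditioning set is split into a core, drawn from a family of $e^{o(n)}$ sets, and a remainder that is almost independent of the pair given the core. A matrix inequality bounds the effect of the remainder by its empirical information.

The proof of Proposition \ref{conv} shows that the accidents cannot be told apart from real confounders. We plant one confounder at a time and check that the law of the sample hardly changes. This step is a version of Wyner's soft covering lemma \cite{Wyner,Cuff}, with the other variables as a correlated codebook. Using one variable at a time resembles successive encoding in sparse regression codes \cite{VST}.

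\subsection{Complexity Analysis}

Given the sample covariance, each partial correlation takes $O(k^3)$ operations. Algorithm 1 thus takes $O(nd^2+k^3d^{k+2})$ operations, which is polynomial for fixed $k$.

\section{Finite Alphabets}\label{sec:disc}

Now let the variables take values in a fixed finite set $\mathcal X$, with arbitrary causal mechanisms. Fix $k$, let $d\to\infty$ with $\log d=O(n)$, and put $K=|\mathcal X|^{k+2}$. A detector has level $\epsilon$ if $\PP(\hat\chi_{i,j}=1)\le\epsilon$ under every null law on $\mathcal X^d$. Let $\beta^*(\epsilon)$ be the least miss probability at that level.

\medskip
\noindent\textbf{Algorithm 2.} Set $\hat\chi_{i,j}=1$ if and only if, for every $S$, the empirical conditional mutual information of $X_i$ and $X_j$ given $X_S$ exceeds
\[
\gamma_n=\frac{\log(1/\epsilon)+K\log(n+1)}{n}.
\]

We make two assumptions on the true law $P$.
\begin{itemize}
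\item \emph{Positivity.} All marginal probabilities of at most $k+2$ variables are bounded below by a positive constant.
\item \emph{Weak dependence.} There is a graph $H$ on $\mathcal V$ of maximum degree $d^{o(1)}$ with the following property. If $U,U'$ are disjoint, $|U\cup U'|\le2k+2$, and no edge of $H$ joins them, then $|\log(P_{U\cup U'}/(P_UP_{U'}))|=o(1)$ uniformly.
\end{itemize}
Both hold, for example, if the conditional probability tables are bounded below and each vertex shares an ancestor with $d^{o(1)}$ others. We may assume that $H$ contains the edge $ij$.

To state the exponent, consider ordered tuples of at most $k$ vertices that are connected in $H$. Put two tuples in the same \emph{class} if they have the same length and their log-probabilities agree after rounding to multiples of $1/n$. Let $N(C)$ be the size of the class of $C$.

Given $S$, the graph $H$ splits $S\cup\{i,j\}$ into connected components: one, $U$, containing $i$ and $j$, and others $C_1,\dots,C_m$. For a type (empirical law of $n$ samples) $Q$ on these variables and $T\subseteq\{1,\dots,m\}$, let $Q_T$ be its marginal on $U$ and the $C_\ell$ with $\ell\in T$. With $D$ denoting relative entropy, put
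\[
D_T=D\Big(Q_T\,\Big\|\,P_U\times\prod_{\ell\in T}P_{C_\ell}\Big),\qquad
\mathsf E(x)=\min_{S,Q}\ \max_T\Big\{D_T-\frac1n\sum_{\ell\in T}\log N(C_\ell)\Big\},
\]
where the minimum is over all $S$ and all types with $I_Q(X_i;X_j|X_S)\le x$.

\begin{theorem}\label{discrete}
Algorithm 2 has level $\epsilon$ for every $n$. Under the assumptions of this section, its miss probability $\beta(\epsilon)$ satisfies
\[
\beta(\epsilon)\le e^{-n\mathsf E(\gamma_n)+o(n)}\le e^{o(n)}\,\beta^*\Big(\frac{\epsilon}{2(n+1)^{2K}}\Big),
\]
uniformly in $\epsilon\in(0,1)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:disc}. \end{proof}

Common information appears here as well. Let $\mathsf C_S$ be the infimum of $I(W;X_i,X_j|X_S)$ over all $W$ such that $X_i$ and $X_j$ are independent given $(W,X_S)$.

\begin{corollary}\label{wyner}
Under the assumptions of this section:
\begin{enumerate}
\item If $\liminf\min_S\{\mathsf C_S-(k-|S|)R\}>0$, Algorithm 2 can make both error probabilities exponentially small in $n$.
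\item Let $X_i,X_j$ be fair bits that differ with a fixed probability in $(0,1/2)$, and let all other variables be independent fair bits. If $\mathsf C_\emptyset\le\liminf kR$, no detector can make both its level and its miss probability exponentially small.
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix \ref{app:wyner}. \end{proof}

\section{Numerical Evaluation}\label{sec:num}

A union bound over the roughly $d^k$ conditioning sets guarantees detection when $n\psi(z)>k\log d$, where $\psi(z)$ is the mutual information of the pair. The true threshold is $nz>k\log d$. The table gives $n/(k\log d)$ under both conditions. The entries are values of the asymptotic formulas, not simulations.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Correlation $\lambda$ & 0.1 & 0.3 & 0.5 & 0.7\\ \hline
Union bound & 199 & 21.2 & 6.95 & 2.97\\
Sharp threshold (Corollary \ref{threshold}) & 9.97 & 3.23 & 1.82 & 1.15\\ \hline
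\end{tabular}
\end{center}

\section{Conclusions}\label{sec:concl}

For Gaussian networks in the regime \eqref{regime}, one number, the margin, determines both error exponents of an edge under prior-free false positive control. Exhaustive conditional independence testing attains these exponents. For fixed $k$, it is also optimal up to subexponential factors on positive, weakly dependent discrete networks.

We have not determined the limits when $k$ is a power of $d$, or when a detector may rely on equal variances. Optimality among detectors valid only for in-degree $k$ is proved under the conditions of Proposition \ref{indeg} and in the worst case, not for every edge. We also do not know whether the optimal exponents can be attained in polynomial time when $k$ grows.

\appendix

\subsection{Preliminaries}\label{app:prelim}

The Gaussian problem is invariant under rescaling of the variables. We therefore assume that the covariance has eigenvalues in $[1,M]$. Every conditional covariance matrix then has eigenvalues in $[1,M]$, and the corresponding correlation matrix has eigenvalues in $[1/M,M]$. By \eqref{regime}, $kR=O(1)$ and $k\log(kMn)=o(n)$.

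To \emph{replace the law of $X_U$} means to change this marginal while keeping the conditional law of the other variables given $X_U$. The resulting likelihood ratio depends only on $X_U$.

Let $\iota_c(x,y)$ be the log-likelihood ratio of a standard normal pair with correlation $c$ against an independent pair, and put $h=-\frac12\log(1-c^2)$. Diagonalizing shows that, under the correlated law, $\iota_c=h+c(G_1^2-G_2^2)/2$ with $G_1,G_2$ independent standard normals. Its mean is $h=\psi(\arctanh|c|)$, its variance is $c^2$, and
\begin{equation}\label{mgf}
\E\,e^{s\iota_c}=e^{sh}(1-s^2c^2)^{-1/2}\qquad(|sc|<1).
\end{equation}

For a positive definite $2\times2$ matrix $B$, let $z(B)$ be $\arctanh$ of its absolute correlation. Put $\dist(B,B')=\frac12\log(\lambda_1/\lambda_2)$, where $\lambda_1\ge\lambda_2$ are the eigenvalues of $B^{-1}B'$. This quantity is symmetric and invariant under a common change of basis. The next lemma is a matrix form of the Gaussian converse in \cite{SG}.

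\begin{lemma}\label{geom}
We have $|z(B)-z(B')|\le\dist(B,B')$. If $B'\preceq B$, then $\dist(B,B')\le\frac12\log(\det B/\det B')$.
\end{lemma}
\begin{proof}
Rescale the coordinates so that $B'$ has unit diagonal. Its condition number is then $e^{2z(B')}$. Write the condition number of $B$ as $e^{2x}$. Since $\lambda_2B\preceq B'\preceq\lambda_1B$, we have $x\le z(B')+\dist(B,B')$. Also
\[
\cosh^{-2}x=\frac{4\det B}{(\operatorname{tr}B)^2}\le\frac{\det B}{B_{11}B_{22}}=\cosh^{-2}z(B),
\]
so $z(B)\le x$. The first claim follows by symmetry. If $B'\preceq B$, then $\lambda_1\le1$, so $\lambda_1/\lambda_2\le1/(\lambda_1\lambda_2)$.
\end{proof}

\begin{lemma}\label{tails}
Let $\nu=n-|S|\ge2$ and $x\ge0$.
\begin{enumerate}
\item $\PP(|\hat z_S-z_S|\ge x)\le e^{-(\nu-1)\psi(x)}$.
\item Let $T\subset S$ with $m=|S\setminus T|\ge1$, and put $\Delta=\frac12\log(\det\hat B_T/\det\hat B_S)$. If $X_{S\setminus T}$ is independent of $(X_i,X_j)$ given $X_T$, then $\Delta$ is independent of $\hat z_T$, and $\PP(\Delta\ge x)\le n^me^{-(\nu-1)x}$.
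\end{enumerate}
\end{lemma}
\begin{proof}
We use the classical Wishart and Wilks distributions \cite{Anderson}.

1) The matrix $\hat B_S$ is Wishart with $\nu$ degrees of freedom and scale $B_S$, the conditional covariance of the pair. The eigenvalues $l_1\ge l_2$ of $B_S^{-1}\hat B_S$ have density proportional to $(l_1l_2)^{(\nu-3)/2}e^{-(l_1+l_2)/2}(l_1-l_2)$. Hence
\[
y=\frac{l_1-l_2}{l_1+l_2}=\tanh\dist(B_S,\hat B_S)
\]
has density proportional to $y(1-y^2)^{(\nu-3)/2}$. This gives $\PP(\dist(B_S,\hat B_S)\ge x)=(\cosh x)^{-(\nu-1)}$. Now apply Lemma \ref{geom}.

2) Condition on the samples of $X_T,X_i,X_j$, and project onto the orthogonal complement of the columns in $T$. The columns in $S\setminus T$ span a uniformly random $m$-dimensional subspace. The statistic $\Delta$ depends only on the angles between this subspace and the residual plane of the pair. Its conditional law is therefore constant, which proves independence.

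The ratio $e^{-2\Delta}$ is Wilks' statistic for two responses, and its square root has the $\mathrm{Beta}(\nu-1,m)$ law. This is the law of the $(\nu-1)$th smallest of $\nu+m-2$ independent uniforms. A union bound gives $\PP(\Delta\ge x)\le\binom{\nu+m-2}{\nu-1}e^{-(\nu-1)x}\le n^me^{-(\nu-1)x}$.
\end{proof}

\subsection{Proof of Proposition \ref{equiv}}\label{app:equiv}

A model in $\mathcal M_k$ is null for each of its nonadjacent pairs. So the bound for each pair gives $\epsilon^+\le\epsilon$ by averaging.

Conversely, take a Gaussian law with $\rho_S=0$. Order the vertices as $S$, then $i$, then $j$, then the rest, and regress each variable on its predecessors. This gives a linear model in which $i\to j$ has weight zero. Perturb all other zero weights in this order to small nonzero values. Now $(i,j)$ is the only nonadjacent pair, and $S$ d-separates it, so the model lies in $\mathcal M_k$. For the prior concentrated on this model, $\epsilon^+=\PP(\hat\chi_{i,j}=1)$. As the perturbation vanishes, the law of the sample converges in total variation. \hfill$\square$

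\subsection{Proof of Proposition \ref{ach}}\label{app:ach}

\emph{Cores.} For $T\subseteq\mathcal V\setminus\{i,j\}$ and $w\notin T\cup\{i,j\}$, let $r(w|T)$ be the squared multiple correlation of $X_w$ with $(X_i,X_j)$ given $X_T$. Let $\xi_1,\xi_2$ be an orthonormal basis of the span of the residuals of $X_i,X_j$ given $X_T$. Let $g_p$ be the vector of correlations of $\xi_p$ with the residuals of the $X_w$, and let $\Gamma$ be the correlation matrix of those residuals. Then $r(w|T)=g_{1,w}^2+g_{2,w}^2$ and $g_p^\top\Gamma^{-1}g_p\le1$. Hence
\[
\sum_w r(w|T)\le2M.
\]
Call $w$ \emph{heavy} for $T$ if $r(w|T)>1/(kMn^4)$. At most $2kM^2n^4$ vertices are heavy for a given $T$.

Given $S$, start from $T=\emptyset$. As long as $S\setminus T$ contains a vertex that is heavy for $T$, add the first such vertex to $T$. Call the final set the \emph{core} of $S$. Cores depend only on $P$, and their total number is at most $(1+2kM^2n^4)^k=e^{o(n)}$.

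\emph{Reduction to independence.} Let $T$ be the core of $S$, and suppose that $F=S\setminus T$ has $m\ge1$ elements. Given $X_T$, the squared canonical correlations between $X_F$ and the pair sum to
\[
\sum_{p=1}^2g_{p,F}^\top\Gamma_{FF}^{-1}g_{p,F}\le M\sum_{w\in F}r(w|T)\le n^{-4}.
\]
Let $P_0$ be the law on $S\cup\{i,j\}$ that has the same marginals as $P$ on $S$ and on $T\cup\{i,j\}$, and makes $X_F$ independent of the pair given $X_T$. In canonical coordinates, $dP/dP_0$ is a product of at most two independent factors $e^{\iota_c}$ with $|c|\le n^{-2}$. By \eqref{mgf} with $s=n-1$, its $n$th moment under $P_0$ is $1+O(n^{-2})$. H\"older's inequality gives, for large $d$ and every event $E$ on these variables,
\begin{equation}\label{holder}
P^n(E)\le2P_0^n(E)^{1-1/n}.
\end{equation}

\emph{Union bound.} Since $\tau\to t$, the number $b=a+t-\tau$ tends to $a$. Put $G_T=|\hat z_T-z_T|$. Suppose the edge is missed, so that $\hat z_S\le\tau$ for some $S$. Let $T$ be its core, and define $m$ and $\Delta$ as in Lemma \ref{tails}, with $m=\Delta=0$ if $T=S$. We have $\hat B_S\preceq\hat B_T$, so Lemma \ref{geom} gives $\hat z_T\le\tau+\Delta$. Also $z_T\ge\mu+mR$ by \eqref{margin}. Therefore
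\[
G_T+(\Delta-mR)\ge b.
\]
It follows that either $G_T\ge b$, or $m\ge1$ and one of the events
\[
E_{S,\ell}=\Big\{G_T\ge b-\frac{\ell+1}n,\ \ \Delta\ge mR+\frac\ell n\Big\},\qquad \ell=0,1,\dots,\lfloor nb\rfloor,
\]
occurs.

By Lemma \ref{tails}, $P^n(G_T\ge b)\le e^{-n\psi(b)+o(n)}$ for each core. The same lemma, with $k\log n=o(n)$ and $kR=O(1)$, gives
\[
P_0^n(E_{S,\ell})\le d^{-m}\exp\Big\{-n\psi\Big(\big(b-\tfrac{\ell+1}n\big)^+\Big)-\ell+o(n)\Big\}\le d^{-m}e^{-n\psi(b)+o(n)}.
\]
The last step holds because $\psi$ is 1-Lipschitz. The final expression is $e^{-O(n)}$, so by \eqref{holder} the same bound holds under $P^n$ up to a constant factor. Each core arises from at most $d^m$ sets with $m$ further vertices. Summing over these sets, and then over $m$, $\ell$ and the cores, proves the claim. \hfill$\square$

\subsection{Proof of Proposition \ref{conv}}\label{app:conv}

We first show how to plant one confounder. Fix $\delta\in(0,1)$ and a set $\mathcal V_0$ of $d^{1-o(1)}$ vertices. For Proposition \ref{conv} one can take $\mathcal V_0=\mathcal V$.

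\begin{lemma}\label{plant}
Let $|S|<k$ and $U=S\cup\{i,j\}$. Let $P'$ be a Gaussian law obtained from $P$ by replacing the law of $X_U$, without changing that of $(X_i,X_j)$. For large $d$, there are a nonempty set $F\subseteq\mathcal V_0\setminus U$ and Gaussian laws $P'_w$, $w\in F$, with the following properties.
\begin{enumerate}
\item $P'_w$ is obtained from $P'$ by replacing the law of $X_{U\cup\{w\}}$, without changing that of $X_U$.
\item $z_{S\cup\{w\}}(P'_w)\le\big(z_S(P')-(1-\delta)R\big)^++d^{-1/3}$.
\item The average of the laws $(P'_w)^n$ is within $2d^{-\delta^2/16}$ of $(P')^n$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Under $P'$, let $e_i,e_j$ be the standardized residuals of $X_i,X_j$ given $X_S$. Changing the sign of $e_j$ if necessary, assume that their correlation $\rho$ is nonnegative. The variables
\[
\xi_\pm=\frac{e_i\pm e_j}{\sqrt{2\pm2\rho}}
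\]
are independent standard normals, independent of $X_S$.

For $w\notin U$, regress $X_w$ on $X_U$. Let $b_w\in\mathbb R^2$ hold the coefficients of $(X_i,X_j)$, let $\sigma_w^2$ be the residual variance, and let $Y_w$ be the standardized residual. The coefficients and the joint law of the residuals are the same under $P'$ as under $P$. In particular $\sigma_w\ge1$, and the correlation matrix of the $Y_w$ has norm at most $M$. We can write
\[
X_w=(\text{a linear function of }X_S)+\sigma_w(Y_w+g_w),\qquad g_w\in\operatorname{span}(\xi_+,\xi_-).
\]

Let $\boldsymbol b$ be the two-column matrix with rows $b_w$. Under $P$, the covariance of $X_{\mathcal V\setminus U}$ given $X_S$ is at most $MI$ and at least $\boldsymbol bB_S\boldsymbol b^\top\succeq\boldsymbol b\boldsymbol b^\top$. Thus $\sum_w\|b_w\|^2\le2M$. Under $P'$, the covariance of the pair given $X_S$ is at most its unconditional covariance, which is at most $MI$. Hence $\sum_w\operatorname{Var}g_w\le2M^2$. Let $F$ be the half of $\mathcal V_0\setminus U$ with the smallest values of $\operatorname{Var}g_w$. Then $|F|=d^{1-o(1)}$, and $\operatorname{Var}g_w\le d^{-1+o(1)}$ on $F$.

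Put $h=\min\{z_S(P'),(1-\delta)R\}$, and choose $c\ge0$ with $1-c^2=e^{-2h}$. Define
\[
\frac{dP'_w}{dP'}=\exp\iota_c(\xi_+,Y_w).
\]
This gives $\xi_+$ and $Y_w$ correlation $c$ and leaves the law of $X_U$ unchanged, which proves 1).

\emph{Effect on the partial correlation.} Under $P'_w$, the covariance of $(\xi_+,\xi_-)$ given $(X_S,Y_w)$ is $\operatorname{diag}(e^{-2h},1)$. The corresponding covariance of $(e_i,e_j)$ has eigenvectors $(1,\pm1)$ and eigenvalues $(1+\rho)e^{-2h}$ and $1-\rho$. Its value of $z$ is therefore $z_S(P')-h$.

Conditioning on $(X_S,X_w)$ instead replaces $Y_w$ by $Y_w+g_w$. This changes the entries of $\operatorname{diag}(e^{-2h},1)$ by at most $d^{-1/2+o(1)}$. Since $h\le R=O(1)$, the two matrices are at distance at most $d^{-1/2+o(1)}$. Lemma \ref{geom} gives 2).

\emph{Total variation.} Let $L_w$ be the likelihood ratio of $(P'_w)^n$ against $(P')^n$, and put $L_0=d^{1-\delta/2}$. For $0\le s\le1$, convexity gives $-\frac12\log(1-s^2c^2)\le s^2h$. Since $nh\le(1-\delta)\log d$, Markov's inequality and \eqref{mgf} with $s=\delta/4$ give
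\begin{equation}\label{trunc}
(P'_w)^n(L_w>L_0)\le d^{-s\delta/2+s^2}=d^{-\delta^2/16}.
\end{equation}

Now work under $(P')^n$ and condition on the samples of $X_U$. The sample vectors $\boldsymbol Y_w\in\mathbb R^n$, $w\in F$, are jointly Gaussian with cross-covariances $\Gamma_{ww'}I_n$, where $\Gamma$ is a correlation matrix of norm at most $M$. The truncated ratio $L_w\mathbf 1\{L_w\le L_0\}$ equals $f(\boldsymbol Y_w)$ for a single function $f$. The conditional mean of $L_w$ is one, so $\operatorname{Var}f\le L_0$. Expanding $f$ in Hermite polynomials gives
\[
\operatorname{Cov}\big(f(\boldsymbol Y_w),f(\boldsymbol Y_{w'})\big)=\sum_{p\ge1}\alpha_p\,(\Gamma_{ww'})^p,\qquad \alpha_p\ge0,\quad\sum_{p\ge1}\alpha_p\le L_0 .
\]
By the Schur product theorem, every entrywise power of $\Gamma$ has norm at most $M$. So the average of the $f(\boldsymbol Y_w)$ has conditional variance at most $ML_0/|F|$. Together with \eqref{trunc}, this gives
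\[
\E\Big|\frac1{|F|}\sum_{w\in F}L_w-1\Big|\le2d^{-\delta^2/16}+\sqrt{ML_0/|F|}\le2d^{-\delta^2/16}+d^{-\delta/4+o(1)}.
\]
The total variation distance is half the left side, which proves 3).
\end{proof}

We now prove the proposition. Take any prior-free detector, and call $\PP(\hat\chi_{i,j}=1)$ its power. Let $S$ attain the minimum in \eqref{margin}, and fix $\delta$ so small that $\delta kR\le a/2$ for all large $d$.

By part 3) of Lemma \ref{plant}, there is a vertex $w$ such that the power under $P'_w$ is at least the power under $P'$ minus $2d^{-\delta^2/16}$. By part 1), the lemma applies again to $P'_w$ and $S\cup\{w\}$. Start from $P$ and take $k-|S|$ such steps. Since $k=d^{o(1)}$, the power drops by $o(1)$ in total. We arrive at a law $P''$ and a set $S''$ of size $k$ with
\[
\zeta:=z_{S''}(P'')\le(t-a/2)^++kd^{-1/3}.
\]

Obtain $P_0$ from $P''$ by replacing the law of $X_{S''\cup\{i,j\}}$ so that the two residuals given $X_{S''}$ become independent, with the same variances. Then $P_0$ is null, so the power under it is at most $\epsilon$. Under $P''$, the log-likelihood ratio of one sample has mean $\psi(\zeta)$ and variance at most one.

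If $t>0$, fix $\eta>0$ such that $\psi(\zeta)+2\eta<\gamma$ for large $d$. By Chebyshev's inequality, the power under $P''$ is at most $\epsilon e^{n(\psi(\zeta)+\eta)}+1/(n\eta^2)=o(1)$.

If $t=0$, then $\mu\le-a$ forces $kR\ge a$, so $n=d^{o(1)}$. Thus $n\psi(\zeta)\le n\zeta^2/2\to0$. By Pinsker's inequality, the power under $P''$ is at most $\epsilon+o(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{app:main}

If $\rho_S=0$, Algorithm 1 declares an edge only when $\hat z_S>\tau$. By Lemma \ref{tails}, this has probability at most $(\cosh\tau)^{-(n-k-1)}=\epsilon$. So the algorithm is prior-free, and $\beta^*\le\beta$. Proposition \ref{ach} gives the required upper bound on $\beta$, and Proposition \ref{conv} gives the last assertion. It remains to bound $\beta^*$ from below.

Fix $a>(\mu_\infty-t)^+$. Let $S$ attain the minimum in \eqref{margin}, and put $a'=\min\{a,z_S\}$. Define $\xi_\pm$ under $P$ as in Lemma \ref{plant}. Obtain $Q$ from $P$ by replacing the law of $X_{S\cup\{i,j\}}$, changing only the variances of $\xi_\pm$ to $e^{\mp a'}/\cosh a'$. These variances sum to 2, so
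\[
z_S(Q)=z_S-a',\qquad D(Q\|P)=\psi(a')\le\psi(a).
\]
The condition number under $Q$ is at most $e^{2a}M$.

If $a'=z_S$, then $Q$ is null. Otherwise its margin is at most $\mu-a$, which is below $t$ by a fixed amount for large $d$, so Proposition \ref{conv} applies to $Q$. In both cases, every prior-free detector misses with $Q^n$-probability at least $1/2-o(1)$. The log-likelihood ratio of $Q^n$ against $P^n$ has variance $O(n)$ under $Q^n$. Changing measure gives
\[
\beta^*\ge\big(\tfrac12-o(1)\big)e^{-n\psi(a)-n^{2/3}}.
\]
Let $a$ decrease to $(\mu_\infty-t)^+$. \hfill$\square$

\subsection{Proofs of Proposition \ref{indeg} and Corollary \ref{threshold}}\label{app:indeg}

Run the converse proofs above with the given $S$, taking for $\mathcal V_0$ the vertices without parents in $\mathcal G$. It suffices to show that each null law used has a DAG of in-degree at most $k$ in which $i$ and $j$ are nonadjacent.

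Let $J$ be the set of planted vertices, and let $\bar U$ be the set of ancestors of $S\cup\{i,j\}$. The set $\bar U\cup J$ contains all its ancestors, and the density of the null law with respect to $P$ depends only on its variables. So all other vertices keep their structural equations. Order $\bar U\cup J$ as $S\cup J$, then $i$, then $j$, then the rest, and regress each variable on its predecessors. The weight of $i\to j$ is zero.

If $\bar U=S\cup\{i,j\}$, all the new in-degrees are at most $|S\cup J|\le k$. If $|\bar U|=o(k)$, stop planting after $k-|\bar U|$ steps, so that $|\bar U\cup J|\le k$. This changes the bound on $\zeta$ by at most $|\bar U|R=o(1)$ inside the positive part, which does not affect the argument. Proposition \ref{indeg} follows.

For part 1) of the corollary, $\mu\ge\arctanh\lambda-kR$ is bounded below by a positive constant, so Proposition \ref{ach} applies. For part 2), a detector can ignore samples, so we may take $n=\lfloor(1-\delta)n^*\rfloor$. The margin is attained at $S=\emptyset$ and has a negative limit. Now apply Proposition \ref{indeg}. \hfill$\square$

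\subsection{Proof of Theorem \ref{discrete}}\label{app:disc}

We use the standard bounds on types \cite{CK}. On at most $K$ letters there are at most $(n+1)^K$ types. Under a law $P$, the type $Q$ has probability between $(n+1)^{-K}e^{-nD(Q\|P)}$ and $e^{-nD(Q\|P)}$.

\emph{Level.} If a law $P_0$ on $S\cup\{i,j\}$ makes the pair independent given $X_S$, then $I_Q(X_i;X_j|X_S)\le D(Q\|P_0)$ for all $Q$. So an edge is declared with probability at most $(n+1)^Ke^{-n\gamma_n}=\epsilon$.

\emph{Upper bound.} Call two sets \emph{apart} if they are disjoint and no edge of $H$ joins them. Consider an event on at most $2k+2$ variables, grouped into sets that are pairwise apart. By weak dependence, treating the sets as independent changes its probability by a factor $e^{o(n)}$. Exchanging the law of a tuple for that of another in its class changes it by a bounded factor.

A \emph{pattern} consists of $U$, the classes of $C_1,\dots,C_m$, and $Q$. There are $d^{o(1)}$ choices of $U$. By positivity, the number of classes is polynomial in $n$. So there are $e^{o(n)}$ patterns.

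If the edge is missed, some pattern with $I_Q\le\gamma_n$ occurs in the data. Then, for each $T$, the type $Q_T$ occurs on $U$ and some tuples from the classes indexed by $T$, all pairwise apart. This has probability at most $e^{-nD_T+o(n)}\prod_{\ell\in T}N(C_\ell)$. Choose the best $T$ and sum over patterns to get the first inequality.

\emph{Lower bound.} Take $S$ and $Q$ that attain $\mathsf E(\gamma_n)$. Let $b=d^{o(1)}$ bound the number of connected tuples that are not apart from a given set of at most $k+2$ vertices. We choose a pool $\mathcal C_\ell$ from the class of each $C_\ell$, of size
\[
s_\ell=\max\Big\{1,\Big\lfloor\frac{N(C_\ell)}{(k+1)b}\Big\rfloor\Big\}=N(C_\ell)e^{-o(n)},
\]
so that $U$ and all members of all pools are pairwise apart. To do this, start from the pools $\{C_\ell\}$ and fill them greedily in increasing order of $N(C_\ell)$. While pool $\ell$ is being filled, at most $ks_\ell$ sets have been chosen, counting $U$. They exclude fewer than $N(C_\ell)$ tuples, so the process can continue.

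For $\boldsymbol c\in\prod_\ell\mathcal C_\ell$, let $E_{\boldsymbol c}$ be the event that the data on $U$ and $\boldsymbol c$ have type $Q$. Let $Y$ count the events that occur. We compute its moments as for subgraph counts \cite{JLR}. Write $D_{\rm all}$ for $D_T$ with $T=\{1,\dots,m\}$. Then $P^n(E_{\boldsymbol c})=e^{-nD_{\rm all}+o(n)}$.

Suppose that $\boldsymbol c$ and $\boldsymbol c'$ agree exactly on $T$. Under the product law, the two events are independent given the shared data. By symmetry, their conditional probabilities are the same for all shared data of type $Q_T$. Hence $P^n(E_{\boldsymbol c}\cap E_{\boldsymbol c'})=e^{-n(2D_{\rm all}-D_T)+o(n)}$, and
\begin{equation}\label{second}
\frac{\E Y^2}{(\E Y)^2}\le\sum_T\frac{e^{nD_T+o(n)}}{\prod_{\ell\in T}s_\ell}=e^{n\mathsf E(\gamma_n)+o(n)}.
\end{equation}

Now take any detector of level $\epsilon'=\epsilon/(2(n+1)^{2K})$. For a given $\boldsymbol c$, obtain a null law $P_0$ from $P$ by replacing the law on $U$ and $\boldsymbol c$ with $Q(x_S)Q(x_i|x_S)Q(x_j|x_S)$. Then $P_0^n(E_{\boldsymbol c})\ge(n+1)^{-K}e^{-n\gamma_n}=2\epsilon'$.

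Given $E_{\boldsymbol c}$, the whole sample has the same law under $P^n$ and $P_0^n$. Indeed, the data on $U$ and $\boldsymbol c$ are uniform on a type class, and the remaining data follow the same conditional law. Therefore $P^n(\hat\chi_{i,j}=0\,|\,E_{\boldsymbol c})\ge1/2$. Summing over $\boldsymbol c$ gives $\E[Y\mathbf 1\{\hat\chi_{i,j}=0\}]\ge\E Y/2$. By the Cauchy-Schwarz inequality,
\[
P^n(\hat\chi_{i,j}=0)\ge\frac{(\E Y)^2}{4\,\E Y^2}.
\]
With \eqref{second}, this proves the second inequality. \hfill$\square$

\subsection{Proof of Corollary \ref{wyner}}\label{app:wyner}

1) Suppose the claim fails. By Theorem \ref{discrete}, along a subsequence there are $S$ and $Q$ such that $I_Q(X_i;X_j|X_S)\to0$ and the maximum in the definition of $\mathsf E$ tends to zero. Put $S_0=U\setminus\{i,j\}$ and $W=X_{S\setminus S_0}$. Pass to a further subsequence on which the component sizes are constant and $Q$, $P_U$ and $R$ converge to $Q_\infty$, $P_\infty$ and $R_\infty$.

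The term $T=\emptyset$ shows that $Q_\infty$ has marginal $P_\infty$ on $U$. Also $D_{\rm all}\ge I_Q(W;X_U)$, $N(C_\ell)\le d^{1+o(1)}$ and $m\le k-|S_0|$. So under $Q_\infty$ the pair is independent given $(W,X_{S_0})$, and
\[
I(W;X_i,X_j|X_{S_0})\le(k-|S_0|)R_\infty .
\]
Write $P_U=(1-\theta)P_\infty+\theta\tilde P$ with $\theta\to0$. Let $W'$ record the branch of this mixture, together with $W$ on the first branch and $(X_i,X_j)$ on the second. Then the pair is independent given $(W',X_{S_0})$. By continuity of mutual information on a finite alphabet, $\mathsf C_{S_0}\le(k-|S_0|)R+o(1)$. This contradicts the hypothesis.

2) For this pair, the common information is attained by a fair bit $W$ \cite{Wyner}. Let $H$ have the single edge $ij$, and let $S$ consist of $k$ other vertices. Consider the law under which their values are uniform subject to summing to $W$ modulo 2. It has $D_T=0$ for every proper subset $T$, and $D_{\rm all}=\mathsf C_\emptyset$. The class of a single vertex has size $d$. Approximating this law by types gives
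\[
\mathsf E(x)\le(\mathsf C_\emptyset-kR)^++o(1)=o(1)
\]
for each fixed $x>0$. By Theorem \ref{discrete}, every detector of exponentially small level has miss probability at least $e^{-o(n)}$. \hfill$\square$

\end{document}
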